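# Hoeffding Inequalities for the Mean of a Sampled Join

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** When one table is sampled, the mean of a bounded function over a subpopulation obeys Hoeffding's inequality, with the observed number of qualifying rows as the sample size. We ask what replaces this number when the subpopulation is a join of $K$ independently sampled tables.

For an arbitrary join predicate, the two-sided inequality keeps its original constants if the count is the smallest sample size times the observed selectivity. Much more is possible when the predicate is known. We prove a self-normalized inequality for mean-zero cross-product sums, in which the normalizer is evaluated after a few worst-case rows are appended to the sample. Its constants do not depend on $K$, apart from a factor involving the sampling fractions when sampling is without replacement. It gives computable, conservative, two-sided confidence intervals that need no prior bound on fan-outs.

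The half-width is optimal in the following sense. Fix $K$, sample with replacement, and let the error probability be polynomially small in the size of a finite attribute domain. Then on every database, with high probability, our half-width is at most a constant times any given valid half-width computed from the join attributes alone.

**Keywords:** Hoeffding inequality, cross-product average, subpopulation, self-normalization, join sampling

## 1. Introduction and Summary

Suppose that rows are drawn at random from a table in order to estimate the mean $\mu$ of a function $a\le v\le b$ over the rows that satisfy a predicate. Let $I$ be the number of sampled rows that qualify, and let $\hat\mu$ be their average. Given $I$, these rows form a random sample from the subpopulation, so Hoeffding's inequality [9] yields

$$P\{\sqrt I\,|\hat\mu-\mu|\ge t(b-a)\}\le 2e^{-2t^2}\tag{1.1}$$

for $t>0$. The size of the subpopulation need not be known.

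Haas [7] records this fact, and separately extends Hoeffding's inequality to averages over the cross product of several samples. An AVERAGE query on a join involves both a cross product and a subpopulation. For that case, Theorem 3 of [7] bounds the numerator and denominator separately. The resulting interval is infinite unless the observed selectivity is at least of order $n^{-1/2}$, where $n$ is the smallest sample size. Our question is: *which observable quantity plays the role of $I$ in (1.1) for a join?*

The number of sampled result tuples does not. Match two tables of $m$ rows one-to-one, with $v=0$ on the matches. Add one row to the first table that joins with all of the second, with $v=1$. Then $\mu=1/2$. If $\sqrt m\ll n\ll m$, samples of size $n$ are likely to produce many result tuples and yet give $\hat\mu=0$.

An equijoin cannot hide a row in this way. A row with many partners has a key that is frequent in the other table, and the other sample reveals this. Accordingly we give two answers, one for arbitrary predicates and one for known predicates.

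Earlier bounds do not settle the question.

- The intervals used for joins in [8, 14, 19] rest on normal approximations or on estimated variances.
- The inequalities for polynomials of Kim and Vu [11] and of Schudy and Sviridenko [17] involve unknown population quantities. So do the recent inequalities of Cheng and Barber [4] for Cartesian subsamples and the results for Studentized U-statistics in [18].
- Empirical Bernstein inequalities for U-statistics [15] are computable, but contain a term of order $1/n$. They say nothing about $\mu$ when the selectivity is smaller than that.
- The lower bounds of Liu and Wang [12] concern worst-case databases, whereas ours apply to each database.

To our knowledge, Theorem 3 below gives the first finite-sample two-sided interval for $\mu$ that can be informative at selectivities far below $1/n$ without prior information on fan-outs.

The rest of this section states the results. Sections 2 and 3 give applications, and Section 4 gives the proofs.

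### 1.1. Arbitrary Predicates

Let $\Lambda_1,\dots,\Lambda_K$ be tables with $m_1,\dots,m_K$ rows, and set $\Lambda=\Lambda_1\times\cdots\times\Lambda_K$. Let $u:\Lambda\to[0,1]$ be not identically zero, and let $v:\Lambda\to[a,b]$ with $a<b$. Usually $u$ is the indicator of the join; fractional values accommodate page-level sampling. We wish to estimate

$$\mu=\frac{\sum_{l\in\Lambda}u(l)v(l)}{\sum_{l\in\Lambda}u(l)}.$$

A *sample* $R$ consists of a list of $n_k\ge1$ rows drawn uniformly from each table $\Lambda_k$, independently across tables. The sizes $n_k$ are fixed. Either all lists are drawn with replacement, or all are drawn without replacement and $n_k\le m_k$. Set $n=\min_k n_k$ and $N=n_1\cdots n_K$.

A *tuple* $e$ of $R$ is a choice of one position in each list. For a function $g$ on $\Lambda$, write $g_e$ for its value on the rows in those positions. Set

$$I=\sum_e u_e,\qquad \hat\mu=\frac1I\sum_e u_ev_e,\qquad \kappa=\frac{nI}{N},$$

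with $\hat\mu=a$ when $I=0$.

**Theorem 1.** *For sampling with or without replacement and $t>0$,*

$$P\{\sqrt\kappa\,|\hat\mu-\mu|\ge t(b-a)\}\le 2e^{-2t^2}.\tag{1.2}$$

For $K=1$ this is (1.1). For $K>1$, the count $\kappa$ can be far smaller than $I$. However, if only the pattern of matches is observed, there is no join on which a valid count is much more than twice $E[\kappa]$.

**Proposition 1.** *Fix the sample sizes and sample with replacement. Let $\kappa'\ge0$ be a function of the array $(u_e)$ alone. Suppose that (1.2) holds with $\kappa'$ in place of $\kappa$ for all $t>0$, all tables, all indicators $u$, and all $v$ with values in $[a,b]=[0,1]$. Then for every such $u$ and every $x>0$,*

$$P\{I>0,\ \kappa'\ge 2E[\kappa]+x\}\le 2e^{-x/2}.$$

### 1.2. Samples with Appended Rows

Say that tuples $e$ and $f$ *overlap*, written $e\sim f$, if they use the same position in at least one list. In particular, $e\sim e$. For a real function $g$ on $\Lambda$, set

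$$V(g;R)=\sum_{e\sim f}|g_eg_f|,\qquad V_h(g;R)=\max_{H}V(g;R+H).$$

The sum is over ordered pairs. The maximum is over all ways $H$ of appending $h$ rows of $\Lambda_k$ to the $k$th list, for every $k$, with repetitions allowed.

Set $\rho=1$ for sampling with replacement, and

$$\rho=\prod_{k=1}^K\Big(1+\frac{n_k-1}{m_k}\Big)$$

for sampling without replacement. For an integer $j\ge1$ and $t>0$, set

$$\beta_j(t)=(1+\tau)^{-j(1+\tau)/(1+2\tau)},\qquad\text{where }\tau=\frac{t^2}{2j-1}.$$

**Theorem 2.** *Let $g$ be any real function with $\sum_{l\in\Lambda}g(l)=0$. For sampling with or without replacement, every integer $j\ge1$, and $t>0$,*

$$P\Big\{\sum_e g_e>t\sqrt{\rho\,V_{2j}(g;R)}\Big\}\le\beta_j(t)\le\exp\Big(-\frac{t^2}{2(1+t^2/j)}\Big).\tag{1.3}$$

The lower tail follows on replacing $g$ by $-g$. As $j$ grows, the right side of (1.3) tends to $e^{-t^2/2}$. This exponent cannot be improved: take $K=1$ and $g=\pm1$, and apply the central limit theorem.

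A Gaussian bound at level $t$ also needs on the order of $t^2$ appended rows. Take $K=1$, let $g=1$ on all but one of $m$ rows, and sample with replacement with $n/m\to\lambda$. The exceptional row is missed with limiting probability $e^{-\lambda}$, and in that case $\sum_e g_e/\sqrt{V_h}\to\lambda/\sqrt h$. Thus no bound that uses $h$ appended rows can be smaller than $e^{-t\sqrt h}$.

Adding artificial observations is a familiar device for binomial intervals [1]. Here the added rows interact with the sample and with each other.

### 1.3. Known Predicates

Suppose now that each row of $\Lambda_k$ carries a *join attribute* in a set $\mathcal U_k$, and that $u$ is a known $[0,1]$-valued function on $\mathcal U=\mathcal U_1\times\cdots\times\mathcal U_K$. Nothing is assumed about how often each attribute value occurs.

Let $J$ be a nonempty subset of $\{1,\dots,K\}$, and let $x\in\prod_{k\in J}\mathcal U_k$. Fix the attributes in $J$ at $x$, and sum $u$ over all choices of one sampled position in each remaining list. Call the result $\Delta_J(x)$. Set

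$$\Delta_J=\sup_x\Delta_J(x),\qquad B(z)=\sum_{J\ne\emptyset}\Delta_J\,z^{|J|}.$$

The polynomial $B$ and its derivative $B'$ can be computed from the sample. The coefficients are sample analogues of the parameters in [11, 17]. The same quantities underlie the residual sensitivity of Dong and Yi [5] in differential privacy. Also set

$$V=\sum_{e\sim f}u_eu_f,\qquad V^\mu=\sum_{e\sim f}u_eu_f\,|v_e-\mu|\,|v_f-\mu|.$$

**Theorem 3.** *For sampling with or without replacement, every integer $j\ge1$, and $t>0$,*

$$P\Big\{I\,|\hat\mu-\mu|>t\sqrt{\rho\big(V^\mu+2(b-a)^2B(2j)B'(2j)\big)}\Big\}\le2\beta_j(t).\tag{1.4}$$

*In particular,*

$$P\{\sqrt{\kappa_j}\,|\hat\mu-\mu|>t(b-a)\}\le2\beta_j(t),\qquad\text{where }\kappa_j=\frac{I^2}{\rho\big(V+2B(2j)B'(2j)\big)}.\tag{1.5}$$

The count $\kappa_j$ is our second answer. The term $V$ accounts for dependence among the tuples that were seen. The term $2BB'$ accounts for rows that were missed.

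### 1.4. Optimality

Fix the sample sizes, a finite domain $\mathcal U$, and the predicate $u$, and sample with replacement. A *database* is a choice of tables of any sizes, of their join attributes, and of a function $v$ with values in $[0,1]$, such that $u$ does not vanish on $\Lambda$.

A *half-width of level $\alpha$* is a function $r\ge0$ of the sampled join attributes alone such that

$$P\{I>0,\ |\hat\mu-\mu|>r\}\le\alpha$$

for every database. As in (1.1), it may not depend on the sampled values of $v$. For an integer $s\ge1$, set

$$r_s=\min\Big(1,\ \frac{\sqrt{sV}+B(s)}{I}\Big).$$

**Theorem 4.** *There are positive constants $c_K$ and $C_K$, depending only on $K$, such that the following holds for $\alpha=e^{-(K+5)s}$.*

(i) *$C_Kr_s$ is a half-width of level $\alpha$.*

(ii) *If $r$ is any half-width of level $\alpha$, then for every database*

$$P\{I>0,\ r<c_Kr_s\}\le(|\mathcal U|+2)\,e^{-s}.$$

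Part (ii) applies even to a half-width designed with the actual database in mind. It is informative only when $s>\ln(|\mathcal U|+2)$, and we do not claim optimality for smaller $s$.

## 2. Application to Join-Selectivity Estimation

Let $u$ be the indicator of a join, and let the selectivity $\theta$ be the average of $u$ over $\Lambda$. We apply Theorem 2 to $g=\pm(u-\theta)$. Set

$$h=2j,\qquad N_h=\prod_k(n_k+h),\qquad \eta=\sum_k\frac1{n_k}.$$

We have $|g|\le u+\theta$, and each tuple of the enlarged sample overlaps at most $\eta N_h$ tuples. Together with (4.6) below, this shows that

$$(I-N\theta)^2\le t^2\rho\Big(V+2B(h)B'(h)+\eta\,\theta N_h\big(2I+2B(h)+\theta N_h\big)\Big)\tag{2.1}$$

with probability at least $1-2\beta_j(t)$. This is a quadratic inequality in $\theta$ with observable coefficients.

Consider an equijoin of all the tables on one key. Let $\nu_k(x)$ be the number of sampled rows of table $k$ with key $x$. Then

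$$I=\sum_x\prod_k\nu_k(x),\qquad \Delta_J=\max_x\prod_{k\notin J}\nu_k(x),$$

and

$$V=\sum_x\Big(\prod_k\nu_k(x)\Big)\Big(\prod_k\nu_k(x)-\prod_k(\nu_k(x)-1)\Big).$$

These quantities can be read from the hash tables used to join the samples.

Suppose that $K=2$ and that no key is seen more than $F$ times in either sample. Then $V\le2FI$, $B(h)\le2Fh+h^2$, and $I\le Fn$. For fixed $t$, $j$, and $F$, and for large $I$, the inequality (2.1) determines $\theta$ to within a relative error of $O(I^{-1/2})$.

For example, let two tables of $m$ rows be matched one-to-one, and draw $n$ rows from each without replacement. Then $F=1$ and $E[I]=n^2/m$, so the interval becomes informative when $n$ is of order $\sqrt m$. The procedure is not told that the match is one-to-one. By comparison, the half-width from Theorem 2 of [7] exceeds $\theta=1/m$ by a factor of order $m/\sqrt n$ for all $n<m$.

## 3. Application to Aggregation Queries

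### 3.1. AVERAGE Queries

By Theorem 1, a conservative interval with error probability $\alpha$ is

$$\hat\mu\pm(b-a)\Big(\frac{\ln(2/\alpha)}{2n\hat\theta}\Big)^{1/2},\qquad\text{where }\hat\theta=I/N.$$

When only $0\le u,v\le1$ is known, the half-width in Theorem 3 of [7] is at least $\hat\theta^{-1}\big(\ln(4/\alpha)/2n\big)^{1/2}$. The new interval is thus shorter by a factor of at least $\hat\theta^{-1/2}$, and it uses the same two running sums. For page-level sampling, let $u$ be the number of result tuples in a combination of pages, divided by a known upper bound, and let $v$ be their average value.

Theorem 3 is suited to highly selective joins. Write $d_e=\sum_{f\sim e}u_f$. Since

$$V^\mu\le\sum_e u_ed_e(v_e-\mu)^2,$$

the bound (1.4) also reduces to a quadratic inequality, now in $\mu$.

As an illustration, draw $10^7$ rows without replacement from each of two tables of $10^9$ rows. Suppose that no key repeats within either sample and that the equijoin yields $I=10^5$ tuples. Then $\kappa=0.01$, so Theorem 1 is uninformative, and the interval of [7] is infinite.

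Take $j=8$ and $t^2=15$, so that $2\beta_j(t)<0.05$. Here $\rho<1.0201$ and $2B(16)B'(16)=19{,}584$. Moreover,

$$V^\mu\le I\big((b-a)^2/4+(\hat\mu-\mu)^2\big).$$

Hence (1.4) gives the conservative 95% interval $\hat\mu\pm0.0083(b-a)$. If $10^5$ independent tuples could be drawn directly from the join, Hoeffding's half-width would be $0.0043(b-a)$.

### 3.2. VARIANCE Queries

Let $\epsilon$ be a half-width of level $\alpha$ obtained from (1.2) or (1.5) for functions with values in $[0,1]$. Apply it to both $v$ and $(v-\mu)^2$, after rescaling. We have

$$\frac1I\sum_e u_e(v_e-\hat\mu)^2=\frac1I\sum_e u_e(v_e-\mu)^2-(\hat\mu-\mu)^2.$$

With probability at least $1-2\alpha$, the left side is therefore within $(b-a)^2(\epsilon+\epsilon^2)$ of the variance of $v$ over the join.

## 4. Proofs

We pass between the two sampling schemes by the coupling used to prove Theorem 1 of [7]. Draw from each $\Lambda_k$ with replacement until $n_k$ distinct rows have appeared. Let $R$ consist of the first $n_k$ draws from each table, and let $R'$ consist of the sets of distinct rows. Then $R'$ is a sample without replacement. Given $R'$, the lists of $R$ are independent, and each entry is uniform on the corresponding set. Hence, for every $g$,

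$$E\Big[\sum_{e\text{ of }R}g_e\ \Big|\ R'\Big]=\sum_{e\text{ of }R'}g_e.\tag{4.1}$$

**Proof of Theorem 1.** Assume that $b-a=1$ and $n=n_1$. On the cone $|x|\le y$, define

$$\phi(x,y)=\cosh\big(4tx/\sqrt y\big),\qquad \phi(0,0)=1.$$

This is a power series with nonnegative coefficients in the nonnegative convex function $x^2/y$. Therefore $\phi$ is convex.

First sample with replacement. As in [7], partition the tuples into the $N/n$ diagonals

$$\{(i,\,i+i_2,\dots,i+i_K):1\le i\le n\},$$

where the $k$th index is taken modulo $n_k$. Each diagonal consists of $n$ independent uniform elements of $\Lambda$.

Given the sample, mark each tuple $e$ independently with probability $u_e$. For a diagonal $D$, let $Y_D$ be its number of marked tuples, and let $X_D$ be the sum of $v_e-\mu$ over them. Given $Y_D$, the marked values are independent, lie in $[a,b]$, and have mean $\mu$. Hoeffding's bound on the moment generating function [9] gives $E[\phi(X_D,Y_D)]\le e^{2t^2}$.

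The vector $(\kappa(\hat\mu-\mu),\kappa)$ is the average over $D$ of $E[(X_D,Y_D)\mid R]$. By Jensen's inequality,

$$E\big[\cosh\big(4t\sqrt\kappa\,(\hat\mu-\mu)\big)\big]\le e^{2t^2}.$$

By (4.1) and Jensen's inequality again, the same bound holds without replacement. Since $\cosh(4t^2)\ge e^{4t^2}/2$, Markov's inequality gives (1.2). □

**Proof of Proposition 1.** Assume that $n=n_1$, and let $\theta$ be the selectivity, so that $E[\kappa]=n\theta$. Replicate the rows of the first table equally often, and add new rows that make up a fraction $\theta/(1+\theta)$ of it. Let the new rows join with everything. Set $v=1$ on tuples that contain a new row and $v=0$ elsewhere. Then $\mu=1/2$.

The sample misses all new rows with probability $(1+\theta)^{-n}\ge e^{-n\theta}$. Given this event, $\hat\mu=0$ and the array $(u_e)$ has its original distribution. For the original join we therefore have

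$$e^{-n\theta}P\{I>0,\ \kappa'\ge4t^2\}\le2e^{-2t^2}.$$

Take $4t^2=2n\theta+x$. □

To prove Theorem 2 we need three lemmas. In all three, sampling is with replacement.

Fix $g$ and $j$, set $q=2j$, and write $\|X\|_p=(E|X|^p)^{1/p}$. Set

$$A=\sum_e g_e,\qquad D_e=\sum_{f\sim e}|g_f|.$$

Let $e_0$ be the tuple of last positions, and let $R^-$ be the sample with those positions removed. Define

$$\check V=N\,E\big[\,|g_{e_0}|D_{e_0}\mid R^-\big],\qquad \sigma^2=\max\big(\|V(g;R)\|_j,\ \|\check V\|_j\big).$$

The first lemma bounds the moments of $A$ in terms of the unknown number $\sigma$. Its proof uses Stein's method in the manner of Chatterjee [3]. Its conclusion has the form of Rio's inequality for martingales [16].

**Lemma 1.** *For every $c>0$,*

$$\|A+c\|_q^2\le c^2+(q-1)\sigma^2.$$

*Proof.* We use induction on $\min_k n_k$. If some list is empty, then $A=0$ and the bound holds with $\sigma=0$.

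Set $w=(q-1)\sigma^2$ and $A_e=\sum_{f\not\sim e}g_f$. Then $A_{e_0}$ is the sum of $g$ over the tuples of $R^-$. Lowering every sample size by one does not increase $\sigma$, because all the terms in its definition are nonnegative. The induction hypothesis thus gives

$$\|A_{e_0}+c\|_q^2\le c^2+w.\tag{4.2}$$

Let $\psi(x)=(x+c)^{q-1}$. The variable $g_e$ has mean zero and is independent of $A_e$, so

$$E[A\psi(A)]=\sum_eE\big[g_e\big(\psi(A)-\psi(A_e)\big)\big].$$

Since $q$ is even, $\psi'$ is nonnegative and convex. Since also $|A-A_e|\le D_e$,

$$|\psi(A)-\psi(A_e)|\le\tfrac12D_e\big(\psi'(A)+\psi'(A_e)\big).$$

Sum over $e$, using the symmetry among tuples for the second term, and apply Hölder's inequality. This gives

$$\begin{aligned}E[A\psi(A)]&\le\tfrac12E\big[V(g;R)\,\psi'(A)\big]+\tfrac12E\big[\check V\,\psi'(A_{e_0})\big]\\&\le\tfrac w2\big(\|A+c\|_q^{q-2}+\|A_{e_0}+c\|_q^{q-2}\big).\end{aligned}\tag{4.3}$$

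Set $y(c)=\|A+c\|_q^2$, which is positive and differentiable for $c>0$. Differentiation gives

$$E[A\psi(A)]=\|A+c\|_q^{q-2}\big(y(c)-c\,y'(c)/2\big).$$

Set $z(c)=(y(c)-w)/c^2$. At any point where $z(c)>1$, the bound (4.2) gives $\|A_{e_0}+c\|_q\le\|A+c\|_q$. Then (4.3) gives $y-cy'/2\le w$, which says that $z'(c)\ge0$.

Thus, if $z(c_0)>1$ for some $c_0$, then $z(c)\ge z(c_0)$ for all $c\ge c_0$. This is impossible, because $z(c)\to1$ as $c\to\infty$. □

The next lemma explains the appended rows. It uses the standard size-bias coupling for a sum [6].

**Lemma 2.** *Let $R^+$ be a sample with replacement, of any sizes, and let $W=\sum_iW_i(R^+)$ be a finite sum of nonnegative terms with $E[W]>0$. Suppose that each $W_i$ depends only on a fixed set of positions which, for every $k$, contains at most $h$ positions of the $k$th list and omits at most $n_k$. Suppose also that $W\le G(R^+)$, where $G$ ignores the order within lists and does not decrease when rows are appended.*

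*Then there is a random $H$, with $h$ rows per table and independent of $R$, such that*

$$E\Big[\frac{E[W]}{G(R+H)}\Big]\le1.$$

*Proof.* Let $R^*$ have density $W/E[W]$ with respect to the law of $R^+$. Then

$$E\big[E[W]/W(R^*)\big]=P\{W>0\}\le1.$$

We can generate $R^*$ in three steps. First choose $i$ with probability $E[W_i]/E[W]$. Next fill the positions of $W_i$ according to the density $W_i/E[W_i]$. Finally fill the other positions with independent uniform rows.

The last step needs at most $n_k$ rows of table $k$, so we may take them from $R$. Let $H$ consist of the rows chosen in the second step, padded arbitrarily to $h$ rows per table. Up to order, $R^*$ is contained in $R+H$. Hence $W(R^*)\le G(R+H)$. □

**Lemma 3.** *If $\sigma>0$, there is a random $H$, with $2j$ rows per table and independent of $R$, such that*

$$E\Big[\Big(\frac{\sigma^2}{V(g;R+H)}\Big)^j\Big]\le1.\tag{4.4}$$

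*Proof.* We apply Lemma 2 with $G=V(g;\cdot)^j$ and $h=2j$. If $\sigma^2=\|V(g;R)\|_j$, take $R^+$ of the same sizes as $R$ and $W=G(R^+)$. Each term in the expansion of $W$ involves at most $2j$ tuples, so the lemma applies.

Otherwise $\sigma^2=\|\check V\|_j$. Take $R^+$ of sizes $n_k+j-1$, and set

$$W=\sum_{e_1,\dots,e_j}\ \prod_{i=1}^j\Big(|g_{e_i}|\sum_{f_i}|g_{f_i}|\Big).$$

The outer sum is over sequences of pairwise nonoverlapping tuples. The $i$th inner sum is over tuples $f_i$ that overlap $e_i$ and no other $e_{i'}$. Clearly $W\le G(R^+)$. Each term of the expanded sum uses between $j$ and $2j$ positions of the $k$th list, and so omits fewer than $n_k$.

Fix $e_1,\dots,e_j$. The remaining rows are distributed as $R^-$. Given those rows, the $j$ factors are independent, and each has mean $\check V/N$. The number of sequences $e_1,\dots,e_j$ is

$$\prod_k n_k(n_k+1)\cdots(n_k+j-1)\ge N^j.$$

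Hence $E[W]\ge E[\check V^j]=\sigma^{2j}$, and Lemma 2 gives (4.4). □

**Proof of Theorem 2.** If $\sigma=0$, then $g$ vanishes and there is nothing to prove. Otherwise set

$$Z=\frac{A}{\sigma\sqrt{q-1}},\qquad T=\frac{\sqrt{\rho V_{2j}}}{\sigma}.$$

Here $A$ and $V_{2j}$ are computed from the actual sample, and $\sigma$ always refers to sampling with replacement. We claim that, for $c>0$,

$$\|Z+c\|_q\le\sqrt{1+c^2}\qquad\text{and}\qquad\|1/T\|_q\le1.\tag{4.5}$$

With replacement, these bounds follow from Lemmas 1 and 3. Without replacement, the first follows from Lemma 1, (4.1), and Jensen's inequality.

For the second, take $H$ independent of the coupled pair $(R,R')$. Map each position of $R$ to the position of the same row in $R'$, and map each position of $H$ to itself. Overlapping tuples are then mapped to overlapping tuples.

By symmetry, two distinct positions of the $k$th list of $R$ hold the same row with conditional probability $1/m_k$, given $R'$. Consider an ordered pair of positions in the $k$th list of $R'+H$. The conditional expected number of ordered pairs mapped to it is

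- $1+(n_k-1)/m_k$, if it is one position of $R'$ taken twice;
- $1-1/m_k$, if it consists of two distinct positions of $R'$;
- $1$, if it involves a position of $H$.

The lists are conditionally independent, so

$$E[V(g;R+H)\mid R',H]\le\rho\,V(g;R'+H)\le\rho\,V_{2j}(g;R').$$

The function $x^{-j}$ is convex and decreasing. Therefore (4.4) gives the second bound in (4.5).

Now take $c=\tau^{-1/2}$ and $\gamma=\tau/(1+\tau)$. The event in (1.3) is $\{Z>\sqrt\tau\,T\}$. On this event, the weighted arithmetic-geometric mean inequality gives

$$Z+c>c(1+\tau T)\ge c(1+\tau)T^\gamma.$$

On the other hand, Hölder's inequality and (4.5) give

$$\big\|(Z+c)T^{-\gamma}\big\|_{q/(1+\gamma)}\le\sqrt{1+c^2}=c\sqrt{1+\tau}.$$

By Markov's inequality, the event has probability at most $(1+\tau)^{-j/(1+\gamma)}=\beta_j(t)$.

Finally, $(1+\tau)\ln(1+\tau)\ge\tau$, so

$$-\ln\beta_j(t)\ge\frac{j\tau}{1+2\tau}=\frac{jt^2}{2j-1+2t^2}\ge\frac{t^2}{2(1+t^2/j)}.\qquad\square$$

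**Proof of Theorem 3.** Append $h$ rows to each list, and call a tuple *new* if it uses an appended position. The tuples that use appended positions in exactly the lists in $J$ have total $u$-weight at most $h^{|J|}\Delta_J$. Similarly, the tuples through any one position of the $k$th list have total weight at most $\sum_{J\ni k}h^{|J|-1}\Delta_J$. Summing over $J$ in the first case and over $k$ in the second, we obtain

$$\sum_{e\text{ new}}u_e\le B(h),\qquad \sum_{f\sim e}u_f\le B'(h)\quad\text{for every }e.\tag{4.6}$$

The overlapping ordered pairs that contain a new tuple therefore have total weight at most $2B(h)B'(h)$.

The function $g=u(v-\mu)$ sums to zero over $\Lambda$ and satisfies $|g|\le(b-a)u$. Hence

$$V_h(g;R)\le V^\mu+2(b-a)^2B(h)B'(h).$$

Since $\sum_e g_e=I(\hat\mu-\mu)$, Theorem 2 applied to $g$ and $-g$ gives (1.4). The bound $V^\mu\le(b-a)^2V$ then gives (1.5). □

**Proof of Theorem 4.** Write $B=B(s)$.

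For (i), apply (1.5) with $j=s$ and $t^2=\tau(2s-1)$, where $1+\tau=4e^{2K+10}$. Then $2\beta_j(t)\le2(1+\tau)^{-s/2}\le\alpha$. Since $zB'(z)\le KB(z)$ and $B(2s)\le2^KB$, we have

$$t^2\big(V+2B(2s)B'(2s)\big)\le2\tau\big(sV+K4^KB^2\big).$$

This proves (i), because $|\hat\mu-\mu|\le1$ always.

For (ii), fix a database. We compare $r$ first with $\sqrt{sV}/I$ and then with $B/I$.

*Step 1: observed rows.* Let $d_{k,i}$ be the total $u$-weight of the tuples through position $i$ of the $k$th list, and set $Q_k=\sum_i d_{k,i}^2$. Then $V\le\sum_kQ_k$ and $d_{k,i}\le\Delta_{\{k\}}\le B/s$.

Fix $k$. Form a new database by replacing each row of table $k$ with two copies that carry the signs $+1$ and $-1$. Let $v=1$ when the sign is positive and $v=0$ otherwise. The sampled attributes have the same law as before, and

$$\hat\mu-\mu=\frac1{2I}\sum_i\varepsilon_id_{k,i},$$

where the signs $\varepsilon_i$ are fair, independent, and independent of the attributes.

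Suppose that $Q_k\ge2B^2/s$, so that each $d_{k,i}^2\le Q_k/(2s)$. We use the blocking argument of [13]. A greedy choice splits the positions into $s$ groups, each with sum of squares at least $Q_k/(2s)$.

The signed sum $X$ over a group satisfies $E[X^4]\le3E[X^2]^2$. By the Paley–Zygmund inequality and symmetry, $X\ge\sqrt{Q_k/(4s)}$ with probability at least $1/24$. Thus $\hat\mu-\mu\ge\sqrt{sQ_k}/(4I)$ with conditional probability at least $24^{-s}$.

Since $r$ has level $\alpha$ on the new database,

$$P\big\{I>0,\ Q_k\ge2B^2/s,\ r<\sqrt{sQ_k}/(4I)\big\}\le24^s\alpha.$$

This event involves only the attributes, so the bound also holds for the original database. Outside an event of probability $K24^s\alpha$, we therefore have, when $I>0$,

$$\frac{\sqrt{sV}}{I}\le K\max\Big(4r,\ \frac{\sqrt2\,B}{I}\Big).\tag{4.7}$$

*Step 2: missed rows.* This step, like the proof of Proposition 1, is a contamination argument of the kind used by Bahadur and Savage [2]. Set

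$$\bar\Delta_J=\max_xE[\Delta_J(x)],\qquad \bar B=\sum_{J\ne\emptyset}s^{|J|}\bar\Delta_J.$$

Choose $J$ and $x$ with $s^{|J|}E[\Delta_J(x)]\ge2^{-K}\bar B$. For each $k\in J$, replace table $k$ by $n_k$ copies of each of its rows, together with $sm_k$ new rows that have attribute $x_k$. Let $v=1$ on tuples that contain a new row and $v=0$ elsewhere.

The total $u$-weight on which $v=1$, divided by that on which $v=0$, is at least $s^{|J|}E[\Delta_J(x)]/E[I]$. The new mean is therefore at least

$$\mu_0=\frac{2^{-K}\bar B}{E[I]+2^{-K}\bar B}.$$

All new rows are missed with probability $\prod_{k\in J}(1+s/n_k)^{-n_k}\ge e^{-Ks}$. Given this event, $\hat\mu=0$ and the attributes have their original law. For the original database it follows that

$$P\{I>0,\ r<\mu_0\}\le e^{Ks}\alpha.\tag{4.8}$$

*Step 3: comparison with the sample.* We bound the moments of $\Delta_J(x)$, for arbitrary $J$ and $x$, by the method of [10]. Condition on the rows in at most $s$ fixed positions of each list. Classify the terms of $\Delta_J(x)$ by the set $L$ of lists in which they use such a position. The conditional mean of $\Delta_J(x)$ is then at most

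$$\sum_{L\cap J=\emptyset}s^{|L|}\bar\Delta_{J\cup L}\le s^{-|J|}\bar B.$$

Expanding the $s$th power one factor at a time gives $\|s^{|J|}\Delta_J(x)\|_s\le\bar B$. Taking the maximum over $x$ and summing over $J$, we get $\|B\|_s\le2^K|\mathcal U|^{1/s}\bar B$. Hence

$$P\{B>e2^K\bar B\}\le|\mathcal U|e^{-s}.\tag{4.9}$$

Next apply Lemma 2 with $W=G=I^s$ and $h=s$. By (4.6) and Jensen's inequality, it gives $E\big[(E[I]/(I+B))^s\big]\le1$. Therefore

$$P\{E[I]>e(I+B)\}\le e^{-s}.\tag{4.10}$$

Suppose that $I>0$ and that none of the events in (4.8)–(4.10) occurs. Then

$$r\ge\mu_0\ge\frac{B}{e^24^K(I+B)+B}\ge c\min(1,B/I),$$

where $c=(2e^24^K+1)^{-1}$. If $B\ge I$, then $r\ge c\ge c\,r_s$. If $B<I$, then $B/I\le r/c$, and (4.7) bounds $r_s$ by a multiple of $r$ that depends only on $K$.

The excluded events have total probability at most

$$(K24^s+e^{Ks})\alpha+(|\mathcal U|+1)e^{-s}\le(|\mathcal U|+2)e^{-s}.\qquad\square$$
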